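# Short Proofs for Latent MDPs with Prospective Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent Markov decision process (LMDP), each episode takes place in one of $M$ environments, and the agent is not told which. Kwon, Efroni, Mannor and Caramanis studied the case where a weakly revealing hint arrives before each episode. They showed that regret of order $K^{2/3}$ over $K$ episodes is achievable, and is unavoidable without exponential dependence on $M$. We give short, self-contained proofs of their sample complexity bound and their regret lower bound, both with better parameters. The upper bound rests on a rank argument: letting a policy read the hint increases the worst-case distance between two models by a factor of at most $2M$. The lower bound uses a single chain and an explicit emission matrix.

## 1 Introduction

A recommender system or a clinician often interacts with someone whose type is hidden but does not change. LMDPs model this situation. Without further structure, learning them takes a number of episodes exponential in the number $M$ of types, or contexts [2].

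Kwon, Efroni, Mannor and Caramanis [1] showed that a noisy hint about the context removes this barrier, at the regret rate $K^{2/3}$. They call the setting LMDP-$\Psi$. Their upper bound passes through predictive state representations, a well-conditioned left inverse, conditional likelihood bounds, and a comparison of exploration bonuses across models. Their lower bound uses two chains, a hidden exploration action, and a random emission matrix controlled by a covering argument. How much of this is needed? We prove both bounds without these devices.

| | Kwon et al. [1] | This paper |
|---|---|---|
| Episodes to find an $\epsilon$-optimal policy | $M^8H^4SA/(\alpha^6\epsilon^2)$ | $M^3H^4SA/(\alpha^2\epsilon^2)$ |
| Regret lower bound | $\min\left(\frac{(A/3)^{M/4}}{M\epsilon},\frac{A}{M\alpha^2\epsilon^2},\frac{K\epsilon}{M}\right)$ | $\min\left(\frac{A^{M-3}}{\epsilon},\frac{A}{M\alpha^2\epsilon^2},\frac{K\epsilon}{M}\right)$ |
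| Range of the lower bound | $\alpha<1/(256\sqrt M)$ | $\alpha\le 1/4$ |

**Table 1.** Constants and logarithmic factors, including $\log|\Theta|$, are omitted.

**Our Contributions.** We prove the two bounds in Table 1, which strengthen the guarantees of Theorems 4.4 and 4.2 of [1] (we use the numbering of the arXiv version). Two observations shorten the proofs.

- A model that is accurate for all policies that ignore the hint is automatically accurate for all policies. A plain disagreement test therefore suffices as a stopping rule.
- In the lower bound, take as reference a combination lock that no key opens. Averaging over keys then produces both the exponential term and the factor $A$.

Our exploration algorithm uses a different score from Algorithm 2 of [1]. Some change is necessary, because that algorithm as printed can stop before seeing any data (Section 4.4).

## 2 Preliminaries

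There are $S$ states, $A$ actions, a finite set of observations, and a finite set $\mathcal I$ of side information values. Write $x=(s,a)$ for a state and action, and $y=(o,s')$ for an observation and next state.

**Definition 2.1 (LMDP-$\Psi$).** A model $\theta$ consists of a prior $p_\theta$ on $M$ contexts, an emission matrix $\mathbb I_\theta\in\mathbb R^{\mathcal I\times M}$ whose columns are distributions, and kernels $P_\theta(y\mid m,x)$. An episode draws a hidden context $m\sim p_\theta$ and shows $\iota\sim\mathbb I_\theta(\cdot,m)$ to the agent. At steps $t=0,\dots,H$ it draws $y_t\sim P_\theta(\cdot\mid m,x_t)$. The pair $x_0$ is a fixed dummy that generates the initial state. The return is $\sum_{t=1}^H r(o_t)$, where $r$ is known and $|r|\le1$.

The true model $\theta^*$ lies in a known finite class $\Theta$. Every model in $\Theta$ satisfies the following condition for a common $\alpha\in(0,1]$.

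**Assumption 1 (Weakly revealing side information).** $\|\mathbb I_\theta v\|_1\ge\alpha\|v\|_1$ whenever the entries of $v\in\mathbb R^M$ sum to zero.

This is the condition of [1], since such vectors are exactly the multiples of differences of two beliefs.

**Policies.** The class $\Pi$ contains all history-dependent policies, and $\Pi_{\rm blind}$ contains those that ignore $\iota$. Thus $\pi\in\Pi$ is a family $(\pi_\iota)$ of blind policies. Let $\tau_t=(x_0,y_0,\dots,x_t)$, and let $\tau=\tau_{H+1}=(\tau_H,y_H)$ be the full trajectory. If $\pi_\iota(\tau)$ is the product of the action probabilities along $\tau$, an episode has law

$$
\mathbb P^\pi_\theta(\iota,\tau)=\pi_\iota(\tau)\,R_\theta(\iota,\tau),\qquad
R_\theta(\iota,\tau)=\sum_m \mathbb I_\theta(\iota,m)\,p_\theta(m)\prod_{t=0}^H P_\theta(y_t\mid m,x_t). \tag{1}
$$

Every policy is a mixture of deterministic ones, so all maxima over policies below are attained by deterministic policies. We write $V^\pi_\theta$ for the expected return. It satisfies $|V^\pi_\theta-V^\pi_{\theta'}|\le H\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta'}\|_1$. A learner that plays $\pi^1,\dots,\pi^K$ has

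$$\mathrm{Regret}_\theta(K)=\sum_{k=1}^K\Big(\max_{\pi\in\Pi}V_\theta^\pi-V_\theta^{\pi^k}\Big).$$

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, $\mathbf e_i$ is a coordinate vector, and a subscript $*$ stands for $\theta^*$. We use these textbook facts:

- *Hahn–Banach:* a linear functional on a subspace of a normed space extends to the whole space with the same norm.
- *Ville's inequality:* a nonnegative supermartingale started at $1$ ever exceeds $c$ with probability at most $1/c$.
- The chain rule for KL divergence, and the inequalities $2\,d_{\rm TV}(P,Q)^2\le\mathrm{KL}(P\|Q)\le\sum (P-Q)^2/Q$, the first of which is Pinsker's.

## 3 Related Work

The closest work is [1], whose upper bound adapts the bonus analysis of Huang, Liang and Yang [3]. We know of no other proof of its two theorems.

Our algorithms are optimistic maximum likelihood estimation (O-MLE) [4] and a form of its reward-free variant [5], restricted to blind policies. Cumulative error bounds like Lemma 5.1 are known for predictive state representations [5, 6], and combining Hellinger distance with an $\ell_2$ potential follows Chen, Bai and Mei [6]. We prove the lemma from scratch, replacing observable operators by the value link functions of Uehara et al. [7]; see also [8]. Its likelihood and determinant steps are standard [9, 10].

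Lemma 4.2 uses an Auerbach basis, or barycentric spanner. This is a familiar tool for subspaces of $\ell_1$ [11], and [5] uses it for dimension reduction. The weights it produces play the role that $\max_m\mathbb I(\iota,m)$ plays in [1]. What appears to be new is the resulting direct comparison of the two policy classes.

In the lower bound, the chain that eliminates one context per step comes from [2]. The idea of making informative episodes costly comes from [1], which builds on [12]. Averaging divergences against one reference model is the classical method of [13]. Our additions are the keyless reference and the explicit prior and emissions, which remove the second chain and the probabilistic construction.

## 4 Learning in LMDP-$\Psi$

Fix $\delta\in(0,1/2]$ and set $\beta=2\log(|\Theta|/\delta)\ge1$. The confidence set $\mathcal C^k$ consists of the models whose log-likelihood $\sum_{j<k}\log\mathbb P_\theta^{\pi^j}(\iota^j,\tau^j)$ is within $\beta$ of the maximum over $\Theta$.

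### 4.1 Warm Up: Competing with Blind Policies

O-MLE picks $\theta^k\in\mathcal C^k$ and a deterministic blind policy $\pi^k$ that jointly maximize $V^\pi_\theta$, and then plays $\pi^k$.

**Theorem 4.1.** With probability at least $1-\delta$, the regret of O-MLE against the best blind policy is
$$O\Big(\alpha^{-1}H^2\sqrt{MSAK\beta\log(1+K)}\Big).$$

### 4.2 What Does a Policy Gain from the Hint?

Treating the values of $\iota$ separately would lose a factor $|\mathcal I|$ in passing from $\Pi_{\rm blind}$ to $\Pi$. This obstacle is the reason [1] turns to exploration bonuses. In fact the loss is at most $2M$, even without Assumption 1.

**Lemma 4.2.** For any two models with $M$ contexts,
$$
\max_{\pi\in\Pi}\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta'}\|_1\le 2M\max_{\pi\in\Pi_{\rm blind}}\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta'}\|_1 .
$$

### 4.3 The Obstruction to $\sqrt K$-Regret

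**Theorem 4.3.** Let $M\ge4$, $A\ge2$, $0<\alpha\le1/4$ and $0<\epsilon\le1$. There are a family $\Theta_{\rm hard}$ of $A^{M-3}$ models and a reference model $\theta_0$, all satisfying Assumption 1 with $H=M$ and $S=M+2$, such that for every algorithm and every $K$,
$$
\max_{\theta\in\Theta_{\rm hard}\cup\{\theta_0\}}\mathbb E_\theta\big[\mathrm{Regret}_\theta(K)\big]\ge\frac1{512}\min\left(\frac{A^{M-3}}{\epsilon},\ \frac{A}{M\alpha^2\epsilon^2},\ \frac{K\epsilon}{M}\right).
$$

Since $M-3\ge M/4$, this implies Theorem 4.2 of [1]. The choice $\epsilon=\min\big(1,\sqrt{MA^{M-3}/K},(A/(\alpha^2K))^{1/3}\big)$ makes the third term the smallest and gives the following.

**Corollary 4.4.** The minimax expected regret is
$$\gtrsim\frac1M\min\Big(K,\ \sqrt{MA^{M-3}K},\ (A/\alpha^2)^{1/3}K^{2/3}\Big).$$

### 4.4 Pure Exploration with Blind Policies

> **Algorithm 1.** For $k=1,2,\dots$:
> 1. Pick any $\hat\theta\in\mathcal C^k$.
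> 2. Choose a deterministic blind policy $\pi^k$ and a model $\theta'\in\mathcal C^k$ that maximize $\|\mathbb P^{\pi^k}_{\hat\theta}-\mathbb P^{\pi^k}_{\theta'}\|_1$.
> 3. If the maximum is at most $\epsilon/(4MH)$, return $\hat\theta$. Otherwise play $\pi^k$ and record $(\iota^k,\tau^k)$.

**Theorem 4.5.** With probability at least $1-\delta$, Algorithm 1 stops after $K$ episodes, where
$$
K\lesssim\frac{M^3H^4SA\,\log(|\Theta|/\delta)\log(1+K)}{\alpha^2\epsilon^2},
$$
and every policy in $\Pi$ that is optimal for $\hat\theta$ is $\epsilon$-optimal for $\theta^*$.

An exploratory episode loses at most $2H$. Exploring and then committing, with $\epsilon$ chosen to balance the two phases, therefore gives
$$\mathrm{Regret}_{\theta^*}(K)=\tilde O\big((M^3H^5SA\beta/\alpha^2)^{1/3}K^{2/3}\big)$$
with probability at least $1-\delta$. This matches the last term of Corollary 4.4 in $K$, $A$ and $\alpha$, up to logarithms. The unnumbered regret display after Theorem 4.4 of [1] has $H^4$ in place of $H^5$. We do not claim that exponent; the same conversion applied to that theorem also gives $H^5$.

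**Why the algorithm differs from that of [1].** Before any data arrive, Algorithm 2 of [1] gives a history the bonus $\|\bar b\|_2/\sqrt{\lambda_0}$, where $\bar b$ is the conditional law of $\iota$. Neither $\lambda_0$ nor the stopping threshold depends on $|\mathcal I|$.

Take $M=H=1$, let $\iota$ be uniform, and let two models differ in which of two actions pays $1$. The bonus is $(\lambda_0|\mathcal I|)^{-1/2}$. For large $|\mathcal I|$ the algorithm stops at once, so it errs with probability at least $1/2$ on one of the models. The corresponding step in Appendix B.3.2 of [1] bounds a maximum over the $\ell_2$ sphere by one over the $\ell_1$ sphere.

Algorithm 1 keeps the blind, reward-free exploration, the likelihood confidence sets and the arbitrary choice of $\hat\theta$. Its score searches over $\mathcal C^k$ instead of planning in one model. Neither theorem makes a claim about computation.

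## 5 Analysis

### 5.1 Upper Bound

**Proof of Lemma 4.2.** By (1), the vectors $z_\tau=R_\theta(\cdot,\tau)-R_{\theta'}(\cdot,\tau)$ lie in the span $E$ of the columns of $\mathbb I_\theta$ and $\mathbb I_{\theta'}$. Let $J=\dim E\le2M$. Choose $v_1,\dots,v_J$ in the $\ell_1$ unit ball of $E$ to maximize $|\det(v_1,\dots,v_J)|$, computed in any fixed basis of $E$.

By Cramer's rule and maximality, the coordinates of any $z\in E$ in the basis $(v_i)$ are at most $\|z\|_1$ in absolute value. Hence $|z(\iota)|\le w(\iota)\|z\|_1$, where $w(\iota)=\sum_i|v_i(\iota)|$ and $\sum_\iota w(\iota)\le2M$. For any $\pi\in\Pi$,
$$
\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta'}\|_1=\sum_{\iota,\tau}\pi_\iota(\tau)|z_\tau(\iota)|
\le\sum_\iota w(\iota)\sum_\tau\pi_\iota(\tau)\|z_\tau\|_1
=\sum_\iota w(\iota)\,\|\mathbb P^{\pi_\iota}_\theta-\mathbb P^{\pi_\iota}_{\theta'}\|_1,
$$
and each $\pi_\iota$ is blind. $\square$

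It remains to control the error under blind policies. Put $\Gamma=936\,M(H+1)^2SA\beta/\alpha^2$.

**Lemma 5.1.** Suppose the learner plays adaptively chosen deterministic blind policies $\pi^1,\pi^2,\dots$. With probability at least $1-\delta$, every $\mathcal C^k$ contains $\theta^*$, and for all $K$ and all choices $\theta^k\in\mathcal C^k$,
$$
\sum_{k=1}^K\Delta_k^2\le\Gamma\log(1+K),\qquad\text{where }\Delta_k=\|\mathbb P^{\pi^k}_{\theta^k}-\mathbb P^{\pi^k}_*\|_1 .
$$

**Proof.** *Step 1: surviving models fit the past policies.* Let $L_k(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$ on the episodes $j<k$, and let
$$D_j^2(\theta)=\sum_{\iota,\tau}\Big(\sqrt{\mathbb P_*^{\pi^j}(\iota,\tau)}-\sqrt{\mathbb P_\theta^{\pi^j}(\iota,\tau)}\Big)^2.$$
Given the past, the square root of the $j$-th factor of the ratio has mean $1-D_j^2/2\le e^{-D_j^2/2}$. So $\sqrt{L_k}\exp(\frac12\sum_{j<k}D_j^2)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$,
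$$\log L_k(\theta)+\sum_{j<k}D_j^2(\theta)\le\beta\qquad\text{for all }k\text{ and }\theta.$$
We work on this event. It gives $\theta^*\in\mathcal C^k$. Since $\log L_k\ge-\beta$ on $\mathcal C^k$, it also gives
$$
\sum_{j<k}D_j^2(\theta)\le2\beta\qquad\text{for all }\theta\in\mathcal C^k. \tag{2}
$$

*Step 2: the hint can stand in for the context.* Fix $k$ and write $\theta=\theta^k$, $\pi=\pi^k$ and $\kappa=3/\alpha$. If the entries of $v\in\mathbb R^M$ sum to $\sigma$, then $|\sigma|\le\|\mathbb I_\theta v\|_1$. Assumption 1, applied to $v-\sigma\mathbf e_1$, gives
$$\|v\|_1\le|\sigma|+(\|\mathbb I_\theta v\|_1+|\sigma|)/\alpha\le\kappa\|\mathbb I_\theta v\|_1.$$
So for $\bar W\in[-1,1]^M$, the functional $\mathbb I_\theta v\mapsto\langle\bar W,v\rangle$ is well defined and has norm at most $\kappa$ with respect to $\ell_1$. By Hahn–Banach, some $W\in[-\kappa,\kappa]^{\mathcal I}$ satisfies $\mathbb I_\theta^\top W=\bar W$. Call $W$ a *link* of $\bar W$.

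Let $F=\mathrm{sgn}(\mathbb P_*^\pi-\mathbb P_\theta^\pi)$. For any history $h$, let $\bar W(h,m)$ be the mean of $F$ when we draw $\iota$ and continue $h$ with $\pi$, both in context $m$ of $\theta$. Define $W(\tau_t,\cdot)$ as follows:

- for $t=0$, it is the constant $\mathbb E_\theta^\pi F$;
- for $1\le t\le H$, it is a link of $\bar W(\tau_t,\cdot)$;
- for $t=H+1$, it is $F(\cdot,\tau)$, which is itself a link of $\bar W(\tau,\cdot)$.

Let $hy$ be the history that follows $h$ under $\pi$ when $y$ is observed, and put $f_h(y,\iota)=W(hy,\iota)-W(h,\iota)$. Then $|f_h|\le2\kappa$, and telescoping gives
$$
\Delta_k=\mathbb E_*^\pi F-\mathbb E_\theta^\pi F=\sum_{t=0}^H\mathbb E_*^\pi f_{\tau_t}(y_t,\iota). \tag{3}
$$

*Step 3: each increment has small conditional mean under the past policies.* Index $\mathbb R^d$ by triples $(t,m,x)$, so that $d=(H+1)MSA$. Let $\phi(\tau_t)\in\mathbb R^d$ have entry $\mathbb P_*(m\mid\tau_t)$ at $(t,m,x_t)$ and zeros elsewhere. This posterior is the same for all blind policies. Set $\phi=0$ on histories that are impossible in $\theta^*$.

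Fix a history $h$ that ends at step $t$ in the pair $x$. Let $g_h\in\mathbb R^d$ have entry $\sum_{y,\iota}P_*(y\mid m,x)\,\mathbb I_*(\iota,m)f_h(y,\iota)$ at $(t,m,x)$ for each $m$, and zeros elsewhere. Put
$$X=\mathbf 1\{x_t=x\}\,f_h(y_t,\iota),\qquad Y=\langle g_h,\phi(\tau_t)\rangle .$$
Both are at most $2\kappa$ in absolute value. Under *every* blind policy,
$$
\mathbb E_*[X\mid\tau_t]=Y,\qquad\mathbb E_\theta[X\mid\tau_t]=0. \tag{4}
$$
Indeed, in either model, given $m$ and $\tau_t$, the variables $y_t$ and $\iota$ are independent with laws $P(\cdot\mid m,x_t)$ and $\mathbb I(\cdot,m)$. This proves the first identity. For the second, if $t\ge1$, the mean of $f_h$ at $x$ in context $m$ of $\theta$ is
$$\sum_yP_\theta(y\mid m,x)\bar W(hy,m)-\bar W(h,m)=0.$$
If $t=0$, the conditioning is trivial and the mean is $\mathbb E^\pi_\theta F-\mathbb E^\pi_\theta F=0$.

For $j<k$, take $P=\mathbb P_*^{\pi^j}$, $Q=\mathbb P_\theta^{\pi^j}$ and $\xi=\sqrt P-\sqrt Q$. Then $P-Q=2\sqrt P\,\xi-\xi^2$ and $\sum\xi^2=D_j^2$. By (4) and Cauchy–Schwarz,
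$$
\mathbb E_PY^2=\sum_{\iota,\tau}(P-Q)XY\le4\kappa D_j\sqrt{\mathbb E_PY^2}+4\kappa^2D_j^2\le\tfrac12\mathbb E_PY^2+12\kappa^2D_j^2 .
$$
Thus $\mathbb E_PY^2\le24\kappa^2D_j^2$. Define
$$
\Sigma_j=\sum_{t=0}^H\mathbb E_*^{\pi^j}\big[\phi(\tau_t)\phi(\tau_t)^\top\big],\qquad\Lambda_k=\frac IM+\sum_{j<k}\Sigma_j .
$$
The vector $g_h$ is supported on $M$ coordinates of a single step, so $\|g_h\|_2^2\le4\kappa^2M$ and $g_h^\top\Sigma_jg_h=\mathbb E_PY^2$. With (2), this yields for every $h$
$$
g_h^\top\Lambda_kg_h\le4\kappa^2+48\kappa^2\beta\le52\kappa^2\beta. \tag{5}
$$

*Step 4: summing over episodes.* By (3) and (4), $\Delta_k=\sum_t\mathbb E_*^\pi\langle g_{\tau_t},\phi(\tau_t)\rangle$. Cauchy–Schwarz and (5) give
$$\Delta_k^2\le G\operatorname{tr}(\Lambda_k^{-1}\Sigma_k),\qquad G=52\kappa^2\beta(H+1).$$
Also $\Delta_k^2\le4\le G$. We have $\min(1,z)\le2\log(1+z)$ for $z\ge0$, and $1+\operatorname{tr}(\Lambda_k^{-1}\Sigma_k)\le\det\Lambda_{k+1}/\det\Lambda_k$. Therefore
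$$
\sum_{k=1}^K\Delta_k^2\le2G\log\det(M\Lambda_{K+1})\le2Gd\log(1+K)=\Gamma\log(1+K).
$$
The second inequality is AM–GM, using $\operatorname{tr}(M\Lambda_{K+1})\le d+MK(H+1)\le d(1+K)$. $\square$

**Proof of Theorem 4.5.** Work on the event of Lemma 5.1. In each episode that is played, the triangle inequality shows that one of $\hat\theta,\theta'$ is at distance more than $\epsilon/(8MH)$ from $\theta^*$ under $\pi^k$. Call that model $\theta^k$. If $K$ episodes are played, the lemma gives
$$K\le 64M^2H^2\,\Gamma\log(1+K)/\epsilon^2.$$
So the algorithm stops, and the stated bound holds.

At termination, $\theta^*\in\mathcal C^k$ gives $\|\mathbb P^\pi_{\hat\theta}-\mathbb P^\pi_*\|_1\le\epsilon/(4MH)$ for all blind $\pi$. By Lemma 4.2, $|V^\pi_{\hat\theta}-V^\pi_*|\le\epsilon/2$ for all $\pi\in\Pi$. An optimal policy for $\hat\theta$ is therefore $\epsilon$-optimal for $\theta^*$. $\square$

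**Proof of Theorem 4.1.** On the event of Lemma 5.1, optimism bounds the loss in episode $k$ by $H\Delta_k$. By Cauchy–Schwarz, $\sum_k\Delta_k\le\sqrt{K\Gamma\log(1+K)}$. $\square$

### 5.2 Lower Bound

Put $n=M-2\ge2$ and $\eta=\epsilon/8$. There are $n$ *lock* contexts $1,\dots,n$ and two *noise* contexts $b,c$. The family $\Theta_{\rm hard}$ has one model $\theta_u$ for each *key* $u$, a sequence of $n-1$ actions.

**States and Rewards.** After the dummy step the agent is at a gate. One action *enters* a chain of doors $1,\dots,n$. Every other action *quits*: it leads to an absorbing state, and pays $1$ if the context is $c$.

At each door the agent either passes or is stopped, which sends it to the absorbing state. Behind door $n$ is a goal state, which pays $1$ and leads to the absorbing state. All other rewards are zero, and the observation is the reward. Let $T\in[n+1]$ be the door at which the agent is stopped, with $T=n+1$ if it reaches the goal.

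**Dynamics of the Chain.** In $\theta_u$:

- At door $t<n$, the action $u_t$ stops lock context $t+1$, and any other action stops lock contexts $1,\dots,t$. The remaining lock contexts pass.
- Door $n$ stops every lock context except $1$.
- Door $t$ stops a noise context with probability $1/(n+2-t)$, whatever the action. In these contexts $T$ is uniform on $[n+1]$.

**Reference Model.** The model $\theta_0$ is the same, except that every action at a door $t<n$ counts as different from $u_t$. In $\theta_0$, lock context $i$ always has $T=i$.

Let $T_u(i,a)$ be the value of $T$ in lock context $i$ of $\theta_u$ under the actions $a=a_{1:n-1}$. The rules give
$$
T_u(i,a)=i\quad\text{unless }a_t=u_t\text{ for some }t\in\{i-1,i\}\cap[n-1]. \tag{6}
$$
By induction on $t<n$, the lock contexts that pass the first $t$ doors are $t+2,\dots,n$ together with exactly one of $1,\dots,t+1$. That one is context $1$ if and only if $a_{1:t}=u_{1:t}$. Each of the first $n-1$ doors therefore stops exactly one lock context, and
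$$
\sum_{i=1}^n\big(\mathbf e_{T_u(i,a)}-\mathbf e_i\big)=\mathbf 1\{a=u\}\,(\mathbf e_{n+1}-\mathbf e_n). \tag{7}
$$

**Prospective Side Information.** Let $\mathcal I=\{\bot,b,c\}\cup[n]$, and let $U$ be the uniform distribution on $[n]$. All models have the emissions
$$
\mathbb I(\cdot,i)=\tfrac12\mathbf e_\bot+(\tfrac12-\alpha)U+\alpha\mathbf e_i,\qquad
\mathbb I(\cdot,b)=\tfrac12\mathbf e_\bot+\tfrac12\mathbf e_b,\qquad
\mathbb I(\cdot,c)=\tfrac12U+\tfrac12\mathbf e_c .
$$
To check Assumption 1, let $v=(v_{[n]},v_b,v_c)$ sum to zero. The restriction of $\mathbb Iv$ to $[n]$ is $\alpha v_{[n]}+(\alpha v_c-(\frac12-\alpha)v_b)U$, and its entries at $b$ and $c$ are $v_b/2$ and $v_c/2$. Since $\alpha\le1/4$,
$$\|\mathbb Iv\|_1\ge\alpha\|v_{[n]}\|_1+\alpha|v_b|+(\tfrac12-\alpha)|v_c|\ge\alpha\|v\|_1 .$$

The prior is proportional to $\eta/n$ on each lock context and to $1-\eta$ on each noise context. Then $\mathbb P(\iota=\bot)=1/(4-2\eta)\ge1/4$. The symbols $b$ and $c$ identify a noise context. For the other symbols, Bayes' rule gives the posteriors
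$$
\begin{aligned}
\iota=\bot:&\quad(1-\eta)\mathbf e_b+\eta U,\\
\iota=i\in[n]:&\quad(1-\eta)\mathbf e_c+(1-2\alpha)\eta U+2\alpha\eta\,\mathbf e_i .
\end{aligned} \tag{8}
$$

**Proof of Theorem 4.3.** Draw the learner's randomness in advance and include it in the record of the interaction. Each policy then assigns to each $\iota$ either "quit" or a planned action sequence $a$. Its regret is the average over $\iota$ of the loss against the best response to $\iota$.

Regret is nondecreasing in $K$, so it suffices to consider the first $K'=\min(K,\lfloor K_0\rfloor)$ episodes, where $K_0=nA^{n-1}/(2\epsilon^2)\ge2$. Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of their record under $\theta_0$ and $\theta_u$. Let $N$ count the episodes among them in which $\iota\in[n]$ and the learner enters.

*The information in one episode.* The law of $\iota$ is the same in all models. So is the law of the rest of the episode if the learner quits or $\iota\in\{b,c\}$. Otherwise the learner observes only $T$. Let $q_0$ and $q_u$ be its laws given $\iota$ and $a$. By (7) and (8),
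$$
q_u-q_0=\begin{cases}
\frac\eta n\mathbf 1\{a=u\}(\mathbf e_{n+1}-\mathbf e_n),&\iota=\bot,\\[2pt]
(1-2\alpha)\frac\eta n\mathbf 1\{a=u\}(\mathbf e_{n+1}-\mathbf e_n)+2\alpha\eta(\mathbf e_{T_u(i,a)}-\mathbf e_i),&\iota=i\in[n].
\end{cases}
$$
The noise context makes every entry of $q_u$ at least $(1-\eta)/(n+1)\ge1/(2n)$. Hence
$$
\mathrm{KL}(q_0\|q_u)\le2n\|q_u-q_0\|_2^2\le\frac{8\eta^2}{n}\mathbf 1\{a=u\}+32n\alpha^2\eta^2\,\mathbf 1\{\iota\in[n],\,T_u(\iota,a)\ne\iota\}.
$$

Now average over a uniform key $u$, with $\iota$ and $a$ fixed. The first event has probability $A^{-(n-1)}$. By (6), the second has probability at most $2/A$ when $\iota\in[n]$. The chain rule sums these divergences under $\mathbb P_0$, which does not depend on $u$. Substituting $\eta=\epsilon/8$ gives
$$
\operatorname{avg}_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac{K'\epsilon^2}{8nA^{n-1}}+\frac{n\alpha^2\epsilon^2}{A}\,\mathbb E_0N\le\frac1{16}+\frac{n\alpha^2\epsilon^2}{A}\,\mathbb E_0N. \tag{9}
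$$

*Case 1: $\mathbb E_0N\ge A/(16n\alpha^2\epsilon^2)$.* In $\theta_0$, given $\iota\in[n]$, quitting earns $1-\eta$ and entering earns $(1-\eta)/(n+1)$. The gap is at least $1/2$. The expected regret in $\theta_0$ is therefore at least $A/(32n\alpha^2\epsilon^2)$.

*Case 2: $\mathbb E_0N<A/(16n\alpha^2\epsilon^2)$.* The average in (9) is at most $1/8$, so Pinsker's and Jensen's inequalities give $\operatorname{avg}_u d_{\rm TV}(\mathbb P_0,\mathbb P_u)\le1/4$. Let $Z_u\in[0,1]$ be the fraction of the $K'$ policies that respond to $\bot$ with the plan $u$. Since $\sum_uZ_u\le1$,
$$\operatorname{avg}_u\mathbb E_uZ_u\le A^{-(n-1)}+\tfrac14\le\tfrac34 .$$
Choose $u$ with $\mathbb E_uZ_u\le3/4$. In $\theta_u$, by (7) and (8), the plan $u$ earns at least $\eta/n$ more than any other response to $\bot$. As $\mathbb P(\iota=\bot)\ge1/4$ and $\lfloor K_0\rfloor\ge K_0/2$, the expected regret in $\theta_u$ is at least
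$$
\frac{K'}4\cdot\frac14\cdot\frac\eta n=\frac{K'\epsilon}{128n}\ge\min\left(\frac{K\epsilon}{128n},\ \frac{A^{n-1}}{512\epsilon}\right).
$$

Since $n\le M$ and $n-1=M-3$, either case gives the theorem. $\square$

## 6 Conclusion

Both bounds for LMDP-$\Psi$ follow from elementary arguments. The hint interacts with the environment only through $M$ contexts, so accuracy under blind policies transfers to all policies. The $K^{2/3}$ rate arises because the episodes that reveal the key can be made costly. The two bounds now share the dependence $(A/\alpha^2)^{1/3}K^{2/3}$. We leave open the optimal dependence on $M$, $S$ and $H$.

## References

[1] J. Kwon, Y. Efroni, S. Mannor, C. Caramanis. Prospective side information for latent MDPs. arXiv:2310.07596, 2023; ICML 2024.

[2] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. NeurIPS 2021.

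[3] R. Huang, Y. Liang, J. Yang. Provably efficient UCB-type algorithms for learning predictive state representations. arXiv:2307.00405.

[4] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT 2022.

[5] Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. arXiv:2209.14997.

[6] F. Chen, Y. Bai, S. Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.

[7] M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.

[8] Q. Cai, Z. Yang, Z. Wang. Reinforcement learning from partial observation: Linear function approximation with provable sample efficiency. arXiv:2204.09787.

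[9] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS 2020.

[10] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[11] X. Meng, M. W. Mahoney. Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression. arXiv:1210.3135.

[12] F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing 32(1), 2002.
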